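# Active Clustering with a Lying Oracle: The Query Complexity to First Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a partition of $n$ items into $k$ clusters from adaptive same-cluster queries, when an adversary may falsify up to $\ell$ of the answers. The worst-case query complexity of this problem was known up to constant factors. We determine it up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $k$ and $\ell\ge1$. When $k$ is unknown, it is the sum of three explicit terms, which pay for finding the clusters, for ruling out splits, and for ruling out the merges that the search has not already excluded. When $k$ is known, only the larger of the two verification costs is paid. Our algorithms are deterministic and run in polynomial time. The same approach shows that the majority game with $\ell$ lies on an odd number of items takes $(\ell+3)n/4+O(\ell^2\log n)$ queries, which closes a gap left by Butler, Mao and Graham.

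## I. Introduction

Clustering divides a collection of items into groups of the same kind. In entity resolution and in the labeling of training data, the most dependable source of information is often a person or an experiment that decides whether two given items belong together [1], [2]. Such queries are costly, and their answers are sometimes wrong.

DePavia, Medrano Martín del Campo and Tani [3], [4] introduced a worst-case model of these errors, in the tradition of Rényi–Ulam games [5]. There are $n$ items in $k$ hidden clusters, the oracle may lie up to $\ell$ times, and the partition must be recovered with certainty. They showed that the query complexity has order $nk+\ell n+\ell k^2$. This leaves open the leading constants. It also leaves open whether the three costs add up, or whether one query can pay for two of them.

We answer these questions by starting from an idea of Teo, Karthik, Vinayak and Tan [6]. For an oracle with independent random errors, they show that the hardest alternatives to a clustering arise by *merging* two clusters or *splitting* one. Queries can therefore be allocated against these alternatives alone.

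Our setting adds two difficulties. First, in [6] the number of items is fixed and the error probability vanishes, so finding the clustering is negligible next to confirming it. Here both costs matter, and the search must contribute as much as possible to the confirmation. Second, an adversary can time its lies so that the algorithm spends its effort on confirming a wrong clustering.

**Contributions.** Let

$$B=(k-1)n-\binom k2,\qquad E_\ell=\sum_{j=1}^{k-1}\big(j\ell-(n-k)\big)_+ .$$

- For unknown $k$, we prove that the query complexity is
$$B+E_\ell+\frac{(\ell+1)n}{2}+O(k\ell\log n).$$
The relative error is $O(\log n/\sqrt n)$ for all $k$ and $\ell$.
- For known $k$, we prove that it is
$$(1+o(1))\Big(B+\max\Big\{E_\ell,\ \frac{(\ell-1)n}{2}\Big\}\Big),$$
again uniformly in $k$ and $\ell$.
- For the majority game with a fixed number $\ell$ of lies and odd $n$, we prove that the coefficient of $n$ is $(\ell+3)/4$. It was known to lie between $(\ell+3)/4$ and $(\ell+1)/2$ [7].

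**Related Works.** Without lies, the algorithm of Reyzin and Srivastava [8] uses $B$ queries for known $k$ and $B+n-k$ for unknown $k$. Liu and Mukherjee [9] proved both counts optimal with a coloring adversary. For known $k$ and $\ell$ lies, [3] gives the upper bound $(\ell+1)B+\ell$ and a lower bound with main terms $B+(\ell-1)n/2$. The later paper [4] obtains the correct order and also treats the two types of error separately. The corresponding half of our Theorem 2 is the argument of [3], reproduced for completeness. To our knowledge, the term $E_\ell$ and the matching upper bounds are new.

Lutz et al. [2] study average-case complexity and the detection of errors through redundant queries. Random errors are treated in [1], [6], [10], [11], and rounds of adaptivity in [12], [13]. We also use several classical tools: the pairwise analysis of move-to-front lists [14], Harary's sparse highly connected graphs [15], the edge bound for uniquely colorable graphs [16], and cubic graphs with three pairwise Hamiltonian matchings [17].

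## II. Problem Setup and Preliminaries

A hidden partition $P$ divides $[n]$, $n\ge2$, into $k$ clusters. A query asks whether two items lie in the same cluster, and it may be repeated. At most $\ell\ge1$ answers in total are lies. An algorithm is deterministic, knows $n$ and $\ell$, and must always output $P$.

We write $Q_{\rm unk}(n,k,\ell)$ for the least worst-case number of queries on partitions with exactly $k$ clusters, among algorithms that are correct on all partitions. For $2\le k\le n-1$, we write $Q_{\rm kn}(n,k,\ell)$ for the same quantity when the algorithm is promised exactly $k$ clusters.

**Merges and splits:** The *cost* of a partition is the number of answers that it contradicts. A partition is *feasible* if its cost is at most $\ell$. An algorithm can stop only when a single partition satisfying the promise is feasible. The following is the counterpart of the reduction in [6, Section III].

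**Lemma 1.** *A partition of cost zero is the only feasible partition if and only if (i) every two of its clusters have at least $\ell+1$ "no" answers between them, and (ii) every division of a cluster into two nonempty parts is crossed by at least $\ell+1$ "yes" answers.*

**Tests:** We use the familiar random-walk test. Applied to a pair of items, $T(a,b)$ repeats the query until "yes" leads by $a$, and then *accepts*, or until "no" leads by $b$, and then *rejects*. Its *nominal cost* is $a$ if it accepts and $b$ if it rejects. We put $\mathrm{Sure}=T(\ell+1,\ell+1)$.

**Lemma 2.** *A false acceptance contains at least $a$ false "yes" answers, and a false rejection contains at least $b$ false "no" answers. In particular, $\mathrm{Sure}$ is always right. Over a whole run, the number of queries exceeds the total nominal cost by at most $2\ell$.*

Both lemmas are proved in Appendix A. By Lemma 2, it suffices to count nominal costs.

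**Notation:** Constants in $O(\cdot)$ are absolute. For integers $r\ge0$ and $1\le K\le n$, let

$$N_r(K)=\sum_{j=1}^{K-1}\max\{n-K+j,\ (r+1)j\}.$$

Then $N_r(k)=B+E_r$. The first entry of the maximum is the larger one exactly when $jr<n-K$. Hence

$$N_r(K)=\max_{1\le m\le K}\Big[(m-1)(n-K+m)-\binom m2+(r+1)\Big(\binom K2-\binom m2\Big)\Big],\tag{1}$$

and the maximum is attained at $m=1+|\{1\le j\le K-1: jr<n-K\}|$.

## III. Lower Bounds

By Lemma 1, every item outside a singleton cluster needs $\ell+1$ "yes" answers, each of which serves two items. Every pair of clusters needs $\ell+1$ "no" answers, but the search may supply these for free. The adversary limits this saving by concentrating the search on $m$ clusters and making the other clusters singletons. The best choice of $m$ gives (1).

**Theorem 1.** *For $1\le k\le n$,*

$$Q_{\rm unk}(n,k,\ell)\ \ge\ B+E_\ell+\frac{(\ell+1)(n-k)}2 .$$

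When $k$ is known, a merge alone is no longer an alternative. The adversary can instead display $k+1$ clusters and postpone the choice of the pair to be merged.

**Theorem 2.** *For $2\le k\le n-1$,*

$$Q_{\rm kn}(n,k,\ell)\ \ge\ B+\max\Big\{E_\ell,\ \frac{(\ell-1)n}2\Big\}-k\ell .$$

Appendix B contains the proofs of Theorems 1 and 2.

## IV. Achieving the Lower Bounds

### A. A Move-to-Front Search Rule

Our algorithms insert the items in increasing order. Each item is compared with the current groups, starting from the group that was extended most recently.

For disjoint $X,Y\subseteq[n]$, list $X\cup Y$ in increasing order, and let $\mathrm{alt}(X,Y)$ count the consecutive pairs with one item in each set. Without lies, the search receives exactly $\mathrm{alt}(X,Y)$ "no" answers between clusters $X$ and $Y$. The next result shows that topping up these counts to $\ell+1$ matches the lower bound.

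**Proposition 1.** *For every partition of $[n]$ into $K$ parts and every integer $r\ge0$,*

$$\sum_{\{X,Y\}}\max\{\mathrm{alt}(X,Y),\,r+1\}\le N_r(K),$$

*where the sum is over pairs of distinct parts.*

See Appendix C-A for the proof.

### B. An Unknown Number of Clusters

Put $h=\lceil\ell/2\rceil$. A *link* is an accepted test $T(h,1)$. A *chain* is a sequence of items in which consecutive items are linked, and its *tail* is its last item. Closing a chain into a cycle puts $2h$ "yes" answers across every split. Moreover, the adversary can afford at most two false links in the whole run.

**Algorithm 1 (Chains).**

1. *Search.* For $v=1,\dots,n$, apply $T(h,1)$ to $v$ and the current tails, in decreasing order of the tails. At the first acceptance, append $v$ to that chain. If all tests reject, start a new chain with $v$.
2. *Merges.* Perform rounds $r=1,\dots,\ell$. In round $r$, while two chains have at most $r$ rejections between their items, apply $T(h,1)$ to the tail of one and the first item of the other. Concatenate the chains if the test accepts.
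3. *Splits.* Inspect each chain $x_1,\dots,x_d$ with $d\ge2$ as follows.
   - Apply $T(h,\ell+1)$ to $x_1,x_d$.
   - If $\ell$ is even and no link has been cut so far, also apply $T(1,\ell+1)$ to the *chords* $x_i,x_{i+\lfloor d/2\rfloor}$ for $1\le i\le\lceil d/2\rceil$.
   - At the first rejection, use binary search with $\mathrm{Sure}$ between the two tested items to find a false link. Cut it and inspect both pieces.
4. *Output.* Using $\mathrm{Sure}$ on representatives, compare each chain produced by a cut with every other chain. Unite the chains that match, and output the result.

**Theorem 3.** *Algorithm 1 always outputs $P$. If $P$ has $k$ clusters, the number of queries is at most*

$$B+E_\ell+\frac{(\ell+1)n}2+O(k\ell\log n).$$

See Appendix C-B for the proof.

### C. A Known Number of Clusters

Knowledge of $k$ permits two savings. The first matters when $k$ and $\ell$ are small. In that case the "no" answers of the search help to rule out wrong labels, because a move-to-front transcript determines the labels both forwards and backwards.

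The next algorithm keeps a set of *anchors*, which are items certain to lie in distinct clusters. Initially item 1 is the only anchor. To *settle* an item, we apply $\mathrm{Sure}$ to it and each anchor, and make it an anchor if all these tests reject.

**Algorithm 2 (Batches).** Divide the items $2,\dots,n$ into at most $\lceil\sqrt n\,\rceil$ batches of size at most $\lceil\sqrt n\,\rceil$.

1. Process each batch as follows.
   - Start one list per anchor, containing only that anchor. Keep the lists in move-to-front order.
   - Query each item of the batch once against the last items of the lists, in that order. Append it at the first "yes".
   - If there are $k$ lists and the first $k-1$ answers are "no", append the item to the remaining list without a query. If there are fewer than $k$ lists and all answers are "no", the batch *fails*.
   - At the end, query the last item of each list that has grown against its anchor. A "no" makes the batch fail.
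   - Settle all items of a failed batch. Otherwise, *label* each item with the anchor of its list.
2. While possible, form a group of $\ell$ ungrouped items that have the same label and come from $\ell$ different batches. Query every pair in the group once. Keep the labels if all answers are "yes", and settle the group otherwise.
3. Settle the labeled items that remain ungrouped, and output the resulting partition.

The second saving is that work on merges reveals the existence of lies. If $k+1$ groups have many rejections between every two of them, then many answers were false, and fewer are needed against splits.

Fix an integer $1\le q\le\min\{k,\sqrt\ell\}$, and now put $h=\lceil\ell/q\rceil$. A *star* is a set of items with a designated *center*.

**Algorithm 3 (Stars).**

1. Insert $v=1,\dots,n$ in turn. A *pass* applies $T(h,1)$ to $v$ and the centers, in move-to-front order, until a test accepts; then $v$ joins that star. After $h$ unsuccessful passes, $v$ becomes the center of a new star.
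2. Give each pair of centers a *counter*, initially the value of $\mathrm{alt}$ for their stars. Arrange each star of size at least two in a cycle, using two parallel edges for size two. Give each edge *strength* zero, and set $r=0$.
3. Repeat the applicable step.
   - **(M)** *There are more than $k$ stars.* Take two centers with the least counter $c$, set $r\leftarrow\max\{r,c\}$, and apply $T(\ell+1,1)$ to them. On rejection, increment the counter. On acceptance, unite the stars and keep one center with its counters.
   - **(S)** *There are at most $k$ stars.* Take a cycle edge of least strength $\sigma$. If $2\sigma+r>\ell+q$, output the stars. Otherwise apply $T(1,\ell+1)$ to the edge. On acceptance, increment its strength. On rejection, use $\mathrm{Sure}$ to find an endpoint outside the cluster of the center, and detach it as a new star with zero counters.

After a union or a detachment, the cycles are mended with at most two new edges of strength zero.

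**Theorem 4.** *Let $2\le k\le n-1$ be known. Algorithms 2 and 3 always output $P$.*

*(a) Algorithm 2 makes at most $B+(\ell-1)n/2+O(k^2\ell^3\sqrt n)$ queries.*

*(b) Algorithm 3 makes at most $B+\max\{E_\ell,(\ell-1)n/2\}+O\big(\ell(n+k^2)/q+qk\ell\big)$ queries.*

See Appendices C-C and C-D for the proof.

### D. On the Remaining Gap

Together, the three algorithms match the lower bounds in every regime.

**Theorem 5.** *Uniformly over $\ell\ge1$ and all admissible $k$,*

$$Q_{\rm unk}(n,k,\ell)=\Big(1+O\Big(\frac{\log n}{\sqrt n}\Big)\Big)\Big(B+E_\ell+\frac{(\ell+1)n}2\Big),$$

$$Q_{\rm kn}(n,k,\ell)=\big(1+O(n^{-1/30})\big)\Big(B+\max\Big\{E_\ell,\frac{(\ell-1)n}2\Big\}\Big).$$

See Appendix C-E for the proof.

**Remark 1.** The formulas have three consequences that the order of magnitude does not reveal.

- We have $E_\ell=0$ exactly when $\ell\le(n-k)/(k-1)$. Below this threshold, ruling out merges adds nothing to the leading term.
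- For unknown $k\le(n+1)/2$, one lie costs only $O(k\log n)$ queries more than no lies.
- For $k=\lceil\sqrt n\,\rceil$ and $\ell/\sqrt n\to\infty$, we have $Q_{\rm unk}\sim\ell n$ and $Q_{\rm kn}\sim\ell n/2$. Knowing $k$ then halves the complexity.

## V. The Majority Game with Lies

In the majority game, the items have two colors and the algorithm must name an item of the more frequent color [18]. Queries and lies are as above. Let $Q_{\rm maj}(n,\ell)$ be the worst-case complexity. Butler, Mao and Graham [7] solved the case of one lie. For fixed $\ell\ge2$ and odd $n$, their bounds place the coefficient of $n$ between $(\ell+3)/4$ and $(\ell+1)/2$.

It suffices to rule out the splits of a single set of $(n+1)/2$ items. The danger is that the apparent majority changes after most of this work has been done. We raise the connectivity of the set one unit at a time, so that each change exposes enough lies to pay for the wasted queries.

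**Theorem 6.** *For odd $n\ge3$ and $\ell\ge1$,*

$$\frac{(\ell+3)(n-1)}4\ \le\ Q_{\rm maj}(n,\ell)\ \le\ \frac{(\ell+3)n}4+O(\ell^2\log n).$$

The upper bound is the new part. Appendix D proves both bounds.

## VI. Conclusion and Future Research

We determined the first-order query complexity of clustering with a bounded number of lies, for both a known and an unknown number of clusters. The merge-or-split description of the alternatives identifies what must be paid for, and move-to-front search makes the same "no" answers serve both search and verification.

We have not determined the lower-order terms, and we did not try to optimize the exponent $1/30$. It would be interesting to know whether the additive error can be reduced to $O(\ell(k+\log n))$ in both settings. The leading constants for randomized algorithms and for algorithms with few rounds are also not addressed here.

## Appendix A: Proofs of Results in Section II

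*Proof of Lemma 1.* The counts in (i) and (ii) are the costs of the corresponding merge and split, so both conditions are necessary. Any other partition either separates two items of some cluster or unites whole clusters. It then contradicts all the answers counted in some instance of (ii) or (i). ∎

*Proof of Lemma 2.* The first claim follows from the definition. The length of a test is its nominal cost plus twice the number of minority answers. Either all minority answers or all majority answers of the test are lies, so the excess is at most twice the number of its lies. ∎

## Appendix B: Proofs of Results in Section III

We use the *$m$-coloring rule* of [9] on a set of at least $m$ vertices. Let $H$ be the graph of "no" answers. The rule answers "no" if $H$ remains $m$-colorable after the edge is added, and "yes" otherwise.

Edges are only added. Hence every partition of the current $H$ into at most $m$ independent sets agrees with all answers given by the rule. By refining a coloring, we can always find such a partition with exactly $m$ parts.

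**Lemma 3** (cf. [16]). *If a graph on $\nu>m$ vertices has exactly one partition into $m$ nonempty independent sets, then it has at least $(m-1)\nu-\binom m2$ edges.*

*Proof.* Assume $m\ge2$. A partition into fewer than $m$ independent sets could be refined to one with $m-1$ parts. That partition would have a part of size at least three or two parts of size at least two, and hence two different refinements with $m$ parts. So the partition is unique among those with at most $m$ parts.

Any two parts $X,Y$ now induce a connected graph, since otherwise exchanging the two colors on one component changes the partition. They therefore span at least $|X|+|Y|-1$ edges. Summing over the pairs gives the bound. ∎

In the rest of this appendix, $m$ is the maximizer specified after (1) for $K=k$ and $r=\ell$. Note that $m\ge2$ implies $n-k>\ell$.

### A. Proof of Theorem 1

Set aside $k-m$ items and answer "no" to every query involving one of them. Use the $m$-coloring rule on the other $n-k+m$ items. Some partition with $k$ clusters has cost zero at all times. When the algorithm stops, it is the only feasible partition.

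By Lemma 3, the rule has given at least $(m-1)(n-k+m)-\binom m2$ "no" answers; for $m=1$ this is trivial. By Lemma 1(i), each of the $\binom k2-\binom m2$ pairs of clusters involving an item set aside has $\ell+1$ further "no" answers. By (1), these counts add up to $B+E_\ell$.

At least $n-k$ items lie in clusters of size two or more. By Lemma 1(ii), each of them takes part in at least $\ell+1$ "yes" answers. This gives $(\ell+1)(n-k)/2$ more queries. ∎

### B. Proof of Theorem 2

*The term $(\ell-1)n/2$, following [3].* Use the $k$-coloring rule on all items. Suppose the algorithm stops after $y$ "yes" answers and $z$ "no" answers. Lemma 3 gives $z\ge B$.

Moving an item $v$ from a cluster of size at least two into another cluster $X$ gives a different partition with $k$ clusters. So the "yes" answers at $v$ and the "no" answers between $v$ and $X$ number at least $\ell+1$ together. Summing over $v$ and $X$ gives

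$$2(k-1)y+2z\ge(k-1)(\ell+1)(n-k).$$

Therefore

$$y+z\ge\frac{(\ell+1)(n-k)}2+\Big(1-\frac1{k-1}\Big)B=B+\frac{(\ell-1)n}2-\frac{k\ell}2 .$$

*The term $E_\ell$.* If $m=k$, then $E_\ell=0$ and we are done. Otherwise, set aside a set $S$ of $k+1-m$ items. Let $U$ consist of the other $n-k+m-1\ge m$ items.

A *display* is a partition with $k+1$ clusters, consisting of the singletons of $S$ and $m$ independent sets of the "no" graph on $U$. A *scenario* is a display together with two of its clusters, at least one of which comes from $S$. It is *alive* if there are at most $\ell$ "no" answers between these two clusters.

In the first stage, answer "no" to queries that meet $S$, and use the $m$-coloring rule on $U$. Merging the two clusters of a live scenario gives a feasible partition with $k$ clusters. End the stage when the algorithm stops, or just before giving an answer that would leave no scenario alive.

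At that moment, some display has at most one live scenario. If the algorithm has stopped, this holds for every display. Otherwise, take a display that would remain valid after the withheld answer. All its scenarios would then be dead, and the withheld answer affects at most one of them. Consequently, for every $s\in S$, at least

$$(\ell+1)\Big(\binom k2-\binom m2-1\Big)\tag{2}$$

queries meet $S\setminus\{s\}$ and avoid $s$.

Now fix any live scenario, with chosen clusters $\{s\}\subseteq S$ and $Y$. Define a set $Z$ and a graph $H$ as follows.

- If $Y\subseteq S$, let $Z=\{s\}\cup Y$, and let $H$ be the "no" graph on $U$.
- If $Y\subseteq U$, let $Z$ consist of $s$ and the at most $\ell$ items of $Y$ that have been queried with $s$. Obtain $H$ from the "no" graph on $U\cup\{s\}$ by contracting $Z$ and deleting loops.

In both cases $H$ is $m$-colorable. It has at least $m$ vertices, and at least $n-k+m-\ell$ vertices.

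In the second stage, answer "yes" inside $Z$, continue the $m$-coloring rule on $H$, and answer "no" elsewhere. Each partition of $H$ into $m$ independent sets gives a distinct partition of $[n]$ into $k$ clusters, in which $Z$ is kept together and the remaining items of $S$ are singletons. This partition respects the earlier "yes" answers, because it properly colors the earlier graph on $U$ with at most $m$ colors. It contradicts only the at most $\ell$ "no" answers inside $Z$, so it is feasible.

When the algorithm stops, $H$ therefore has only one such partition. If $m\ge2$, then $H$ has more than $m$ vertices, and Lemma 3 gives at least

$$(m-1)(n-k+m-\ell)-\binom m2$$

edges. For $m=1$ this is trivial. None of these queries is counted in (2). The total is at least

$$B+E_\ell-(\ell+1)-(m-1)\ell\ \ge\ B+E_\ell-k\ell.\qquad∎$$

## Appendix C: Proofs of Results in Section IV

### A. Proof of Proposition 1

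We have $\mathrm{alt}(X,Y)\le\min\{2|X|,\,2|Y|,\,|X|+|Y|-1\}$. Call a part $X$ *large* if $2|X|\ge r+2$. A pair containing a part that is not large contributes exactly $r+1$. A pair of large parts contributes at most $|X|+|Y|-1$, since this number is at least $r+1$.

If there are $m\ge1$ large parts, they contain at most $n-K+m$ items. The sum is then at most the $m$-th expression in (1). If there are none, the sum equals the expression for $m=1$. ∎

### B. Proof of Theorem 3

Since $3h>\ell$, at most two false links are ever created. Call a chain *pure* if it lies inside one cluster.

**Correctness.** After Step 1, every two chains have a rejection between them, because the first item of the later chain was rejected by all tails. Thus every two chains have at least $r$ rejections at the start of round $r$, and at least $\ell+1$ after Step 2. At that point distinct pure chains lie in distinct clusters, and there are at most $k+2$ chains.

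Every rejection in Step 3 is true, so the binary search does find a false link. Hence there are at most two cuts.

Suppose an impure chain passes inspection. The cycle formed by its links and its closing test has at least two false edges, which account for at least $2h$ lies. For odd $\ell$ this is impossible. For even $\ell$, there are exactly two false edges and no lies anywhere else. In particular no link was cut, so the chords were tested.

The two false edges divide the cycle into two arcs that lie in different clusters. The shorter arc has at most $\lfloor d/2\rfloor$ items. Every item lies on a chord, and the ends of a chord are at cyclic distance $\lfloor d/2\rfloor$. So some chord joins the two arcs, and its acceptance requires another lie. This is a contradiction.

All chains are therefore pure after Step 3. Those that were not produced by a cut lie in distinct clusters, so Step 4 outputs $P$.

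**Links and Steps 3–4.** The links have nominal cost at most $hn$. There are at most $k+6$ closing tests. There are at most $(n+k+2)/2$ accepted chords, and none if $\ell$ is odd. The rejections in Step 3, the binary searches and Step 4 cost $O(\ell\log n+k\ell)$. Together this is at most

$$\frac{(\ell+1)n}2+O(k\ell+\ell\log n).\tag{3}$$

It remains to count the rejections in Steps 1 and 2, each of nominal cost one. At most $\ell$ of them are false.

**True rejections in Step 1.** Suppose a tail $u\in X$ rejects a new item $v\in Y$, where $X\ne Y$ are clusters. Call the rejection *regular* if no item of $X\cup Y$ lies strictly between $u$ and $v$. There are at most $\mathrm{alt}(X,Y)$ regular rejections between $X$ and $Y$. We show that at most $9k\ell$ true rejections are irregular.

At the start of the insertion of $v$, let $i$ be the number of tails greater than $u$ in $Y$, and let $j$ be the number in $X$. Let $\alpha_v$ count the false rejections of Step 1 in which $v$ is the new item, and let $\beta_u$ count those in which $u$ is the tail. Then $\sum_v\alpha_v\le\ell$ and $\sum_u\beta_u\le\ell$.

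*Case 1: $i\ge1$ and $j\le i$.* The $i$ tails in $Y$ have all rejected $v$, so $j\le i\le\alpha_v$. The triple $(v,X,j)$ determines $u$. Each $v$ with $\alpha_v\ge1$ thus contributes at most $k(\alpha_v+1)\le2k\alpha_v$ rejections. The total is at most $2k\ell$.

*Case 2: $j>i$.* Fix $u$. While $u$ remains a tail, track the number of tails greater than $u$ in each cluster. These numbers start at zero. An item rejected by $u$ increases the number for its own cluster by one. Any other item replaces a tail greater than $u$. This changes nothing unless the link is false, in which case one number increases by one and another decreases by one.

It follows that $j\le\beta_u+2$, and that the $c$-th item of $Y$ rejected by $u$ has $i\ge c-3$. So $j>i$ forces $c\le\beta_u+4$, and $u$ contributes at most $k(\beta_u+4)$ rejections.

Moreover, $j\ge1$ means that the next item $u'$ of $X$ after $u$ was inserted while $u$ stayed a tail. Either $u'$ was falsely linked before reaching $u$, or it was falsely rejected by $u$. The map $u\mapsto u'$ is injective, so at most $\ell$ items $u$ contribute. The total is at most $5k\ell$.

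*Case 3: $i=j=0$.* Let $w$ be the largest item of $X\cup Y$ below $v$. The rejection is irregular, so $w>u$, and hence $w$ is no longer a tail. The item appended to $w$ lies outside $X\cup Y$, so that link is false.

There are at most two choices of $w$, and at most $k$ choices of the pair $\{X,Y\}$ given $w$. These determine $v$ as the next item of $X\cup Y$. They then determine $u$ as the largest tail in the cluster of the pair that does not contain $v$. The total is at most $2k$.

**True rejections in Step 2.** Call a rejection of Step 2 between clusters $X\ne Y$ *useful* if at most $\ell$ rejections between $X$ and $Y$ precede it. The regular and useful rejections between $X$ and $Y$ together number at most $\max\{\mathrm{alt}(X,Y),\ell+1\}$. By Proposition 1, their total over all pairs is at most $B+E_\ell$.

Consider the chains present at the start of round $r$. Each pair of them receives at most one rejection in the round, even if the chains are concatenated with others in the meantime. If both chains are entire clusters, this rejection is useful.

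Let $s$ be the number of pure chains minus the number of clusters that contain a pure chain. At most two chains are impure, and they meet at most four clusters in total. So there are at most $k+s+2$ chains, and at most $2s+6$ of them are not entire clusters.

Let $p$ count the pairs of pure chains that lie in a common cluster. Then $p\ge s$, and convexity gives $p\ge s(s+k)/(2k)$. The number of rejections in the round that are not useful is therefore at most

$$(2s+6)(k+s+2)\le14kp+18k.$$

Each of the $p$ pairs already has $r$ false rejections, so $p\le\min\{n^2,\ell/r\}$. Since

$$\sum_{r=1}^{\ell}\min\{n^2,\ell/r\}=O(\ell\log n),$$

all rounds together have $O(k\ell\log n)$ rejections that are not useful. Adding these counts to (3) proves the theorem. ∎

### C. Proof of Theorem 4(a)

We first show that *a batch that does not fail and has a wrong label contains at least two lies.* Let $v$ and $w$ be its first and last wrongly labeled items, possibly equal.

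If $v$ was appended after a "yes", that answer was a lie, since the preceding item of its list is correctly placed. Otherwise $v$ received "no" from correctly placed items in all $k-1$ other lists, and one of these answers was a lie. So a lie occurred during the insertion of $v$.

We now find a lie after the insertion of $w$.

- If $w$ ends its list, the closing "yes" is a lie.
- If the next item $w'$ of its list was appended after a "yes", that answer is a lie.
- Otherwise there are $k$ lists, and the list of $w$ was last in the order when $w'$ arrived. Hence the list of the true cluster of $w$ was extended between $w$ and $w'$. Let $z$ be the first item appended to it in that period. When $z$ arrived, the list of $w$ came earlier in the order and ended in $w$. So the pair $z,w$ received "no". The label of $z$ is right, so this answer is a lie.

This proves the claim.

Suppose a group receives only "yes" answers and has $j$ wrong labels, where $1\le j\le\ell$. The batches of these items contain at least $2j$ lies, and the group contains at least $j(\ell-j)$ more. But $j(\ell+2-j)\ge\ell+1$ on this range. So every label that is kept is right, and the output is $P$.

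The insertions use at most $(k-1)n=B+\binom k2$ queries, and there are $O(k\sqrt n)$ closing queries. The groups use at most $(\ell-1)n/2$ queries. The settled items are of three kinds.

- A failed batch contains a lie or yields a new anchor. So failed batches contain $O((k+\ell)\sqrt n)$ items.
- A settled group contains a lie or a wrong label. There are $O(\ell\sqrt n)$ wrong labels, so settled groups contain $O(\ell^2\sqrt n)$ items.
- The ungrouped items with a given label lie in fewer than $\ell$ batches. So there are $O(k\ell\sqrt n)$ ungrouped items.

Settling one item has nominal cost at most $k(\ell+1)$, and the bound follows. ∎

### D. Proof of Theorem 4(b)

Call an item *misplaced* if it is not in the cluster of its center. In Step 1, misplacing an item takes at least $h$ lies. So does creating a center in a cluster that already has one. After Step 1 there are therefore at most $q$ misplaced items and $K_0\le k+q\le2k$ stars.

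Unions are always correct, so the set of misplaced items only shrinks. Hence there are at most $q$ detachments. Unions occur only when there are more than $k$ stars, so there are at most $2q$ of them. We record two facts.

**(F1)** *At any time, at least $r-q$ false "no" answers have been given.*

The initial counter of two centers is the number of rejections between their initial stars in the *last* passes of the items. Later increments are rejections between the centers themselves. When $r$ was last raised, two of the more than $k$ centers lay in one cluster, and their counter was at least $r$. Each rejection in that counter is false unless it came from the last pass of a misplaced item. Each such item contributes at most once.

**(F2)** *If some item is misplaced and all edges have strength at least $\sigma$, then at least $2\sigma$ false "yes" answers have been given.*

Indeed, the cycle through that item has at least two edges that join different clusters.

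**Correctness.** By (F1), $r\le\ell+q$. Counters and strengths are thus incremented only finitely often, and the algorithm stops. At that time $2\sigma+r-q>\ell$, so by (F1) and (F2) no item is misplaced. There are at most $k$ stars, each inside one cluster, so they are the $k$ clusters.

**Trade-off.** Let $r^*$ be the final value of $r$. Let $\sigma^*$ be the largest $\sigma$ at which step (S) tests an edge, or zero if it never does. We claim that

$$2\sigma^*+r^*\le\ell+q.\tag{4}$$

If no edge is tested, this follows from (F1). Otherwise consider a test with $\sigma=\sigma^*$. If $r=r^*$ at that moment, (4) holds because the algorithm did not stop. If $r<r^*$, then step (M) occurs later, and this requires a detachment. Some item was therefore misplaced at that moment, and (4) follows from (F1) and (F2).

**Cost.** Items that do not become centers in Step 1 make at most $\ell$ unsuccessful passes in total. If the cluster of such an item has a center, each unsuccessful pass contains a lie. If it does not, the item is misplaced, which takes $h$ lies, and it makes fewer than $h$ unsuccessful passes. Apart from the rejections recorded in counters, Step 1 thus costs at most $hn+K_0(\ell+hK_0)$.

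A counter between two initial centers never exceeds the larger of its initial value and $r^*+1$. There are $O(qk)$ other counters, each at most $r^*+1$. By Proposition 1, the counters sum to at most $N_{r^*}(K_0)+O(qk\ell)$.

Passing from $N_r(K)$ to $N_r(K+1)$ lowers $K-1$ terms by at most one each and adds the term $\max\{n-1,(r+1)K\}$. Hence

$$0\le N_r(K+1)-N_r(K)\le n+(r+1)K,$$

and the counters sum to at most $B+E_{r^*}+O(qn+qk\ell)$.

At most $n+5q$ edges ever exist, and each is accepted at most $\sigma^*+1$ times. Unions and detachments cost $O(q\ell)$. Using (4) and $q\le\ell/q$, we bound the total by

$$B+E_{r^*}+\frac{(\ell+q-r^*)n}2+O\Big(\frac{\ell(n+k^2)}q+qk\ell\Big).$$

The function $r\mapsto E_r+(\ell+q-r)n/2$ is convex, and $E_0=0$. Its maximum on $[0,\ell+q]$ is therefore $\max\{(\ell+q)n/2,\ E_{\ell+q}\}$. Finally, $E_{\ell+q}\le E_\ell+qk^2$, and the error term absorbs $O(q(n+k^2))$. ∎

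### E. Proof of Theorem 5

Let $F$ and $G$ be the main terms for unknown and known $k$. Since $B+E_\ell\ge(\ell+1)\binom k2$, we have $F=\Omega(\ell(n+k^2))$. For $k\ge2$ we also have $B\ge(k-1)n/2$, and so

$$G=\Omega(nk+\ell n+\ell k^2).$$

As $n+k^2\ge2k\sqrt n$, the quantity $k\ell$ is both $O(F/\sqrt n)$ and $O(G/\sqrt n)$. Theorems 1 and 3 now give the first formula, and Theorem 2 gives the lower bound in the second. For the upper bound there are three cases.

*Case 1: $\max\{k,\ell\}\le n^{1/10}$.* Algorithm 2 has relative error $O(k\ell^3/\sqrt n)=O(n^{-1/10})$.

*Case 2: $\min\{k,\ell\}\ge n^{1/15}$.* Algorithm 3 with $q=\lfloor n^{1/30}\rfloor$ has relative error $O(1/q+q/\sqrt n)=O(n^{-1/30})$.

*Case 3: neither holds.* The cost of Algorithm 1 exceeds $G$ by at most

$$n+\min\{\ell n,E_\ell\}+O(k\ell\log n).$$

Here $n=O(G/\max\{k,\ell\})=O(Gn^{-1/10})$. If $\ell<n^{1/15}$, then $k>n^{1/10}$ and $\ell n\le nk\cdot n^{-1/30}$. Otherwise $k<n^{1/15}$, and $E_\ell\le\ell k^2\le\ell n\cdot n^{-13/15}$. ∎

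## Appendix D: Proof of Theorem 6

### A. Upper Bound

On every positive even number of points there are three perfect matchings $M_1,M_2,M_3$, any two of which form a Hamiltonian cycle. Start with two points and three parallel edges. To add two points, replace a point by a triangle $v_1v_2v_3$. Attach its $M_i$-edge to $v_i$, and put the side opposite $v_i$ into $M_i$.

Set $M_{i+3}=M_i$. Any two of the three matchings cross a nontrivial cut at least twice in total, so all three cross it at least three times. Grouping the matchings into consecutive pairs and at most one triple gives:

$$\text{for } c\ge2,\text{ the matchings } M_1,\dots,M_c \text{ cross every nontrivial cut at least } c \text{ times.}\tag{5}$$

The algorithm keeps a *record*, which is a multigraph whose edges are marked "same" or "different". It begins by querying the cycle $1,2,\dots,n,1$ and recording the answers.

To *repair* the record, do the following while it has a cycle $x_0,x_1,\dots,x_d=x_0$ with an odd number of "different" marks. The parity recorded from $x_0$ to $x_i$ is right for $i=0$ and wrong for $i=d$. Binary search with $\mathrm{Sure}$ therefore finds a wrong mark, which we flip.

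Let $e$ be the number of flips so far. Every wrong mark comes from a separate lie, so at most $\ell-e$ marks are still wrong. All repairs together cost $O(\ell^2\log n)$.

The algorithm makes a sequence of *attempts*. An attempt first repairs the record, which then determines a coloring $\chi$ up to exchanging the colors. Choose a set $A$ of $(n+1)/2$ items of the majority color of $\chi$.

Take the matchings on $2\lceil|A|/2\rceil$ points. Map the points onto $A$ so that $M_1\cup M_2$ follows the cyclic order of $A$ in the initial cycle. If $|A|$ is odd, send two consecutive points to one item and ignore loops.

For $c=2,\dots,\ell-e$, apply $T(1,\ell+1)$ to the pairs of $M_{c+1}$ and record the outcomes. At the first rejection, start a new attempt. If there is no rejection, output any item of $A$.

*Correctness.* The edges of $M_1\cup M_2$ correspond to edge-disjoint arcs of the initial cycle. By (5), once $M_3,\dots,M_c$ have been accepted, every cut that separates $A$ is crossed by at least $c$ recorded edges. This includes the case $c=2$. So at the end of the last attempt, every such cut is crossed by more than $\ell-e$ edges, all consistent with $\chi$.

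If $A$ were not monochromatic, the set on which $\chi$ differs from the true coloring would separate $A$. All marks across that cut would be wrong, which is impossible. Hence the output has the majority color.

*Cost.* Suppose an attempt ends with a rejection in $M_{c+1}$. It has used at most $c-1$ matchings. The rejection is true and its mark is never flipped, so the next coloring $\chi'$ is not constant on $A$. The set on which $\chi'$ differs from $\chi$ therefore separates $A$. The repair must flip the at least $c$ earlier marks across this cut.

Let $e$ now denote the final number of flips. The abandoned attempts, if there are any, use at most $e-1$ matchings in total. The last attempt uses $(\ell-e-1)_+$ matchings. So at most $\ell-1$ matchings are used, each with at most $(n+3)/4$ pairs. There are at most $\ell$ rejections, each of nominal cost $\ell+1$. The total is at most

$$n+\frac{(\ell-1)(n+3)}4+O(\ell^2\log n).\qquad∎$$

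### B. Lower Bound

The adversary never contradicts itself. It divides each connected component of the query multigraph into two color sides whose sizes differ by at most one. Queries inside a component are answered according to these sides. A query between components is answered so as to join them as follows.

- Two components of odd size are joined with the larger side of one on the smaller side of the other.
- Two components of even size are joined arbitrarily.
- Suppose an even component $Z$ is joined to an odd one. Counting the new edge, the degrees in $Z$ sum to at least $2|Z|-1$. So one side of $Z$ has degree sum at least $|Z|$. This side joins the smaller side of the odd component.

By induction, the smaller side of an odd component of size $c$ has degree sum at least $c-1$.

Suppose the algorithm outputs $v$. There must be exactly one odd component, say of size $c$, and $v$ must lie on its larger side. Otherwise the components can be oriented so that $v$ is in the minority.

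Let $x\ne v$ lie on this larger side or in an even component. In some coloring of cost zero, $x$ has the color of $v$, and that color leads by one. Recoloring $x$ puts $v$ in the minority, at a cost equal to the degree of $x$. So this degree is at least $\ell+1$. The sum of all degrees is therefore at least

$$(\ell+1)(n-c)+\frac{(\ell+1)(c-1)}2+(c-1)\ \ge\ \frac{(\ell+3)(n-1)}2 .$$

The number of queries is half of this sum. ∎
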